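# The local maxima of the norm-OOM likelihood

Claude

*Autonomous unpublished manuscript*

## Summary

*Norm observable operator models* (norm-OOMs) are trained by climbing the likelihood to a local maximum. This report counts such maxima. Fix the model dimension $m\ge2$ and the alphabet size $\ell\ge2$. Take real parameters and one training sequence of length $N$, drawn from a stationary $\psi$-mixing source in which every word is possible. With probability tending to one, the number of peaks of the likelihood among models with invertible, absolutely irreducible operators lies between two positive constant multiples of
$$N^{(\ell-1)(m^2-1)}.$$

The lower bound holds in every neighbourhood of every such model that has the correct letter frequencies and a *clock*, that is, an operator product with a dominant pair of non-real eigenvalues. The peaks we construct are surrounded by valleys whose depth in log-likelihood grows as a power of $N$. They include models that fit the data arbitrarily badly. So a guarantee of local optimality, even a robust one, does not by itself give any guarantee of fit.

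## Contents

1. Introduction
2. An Overview of the Learning Problem
3. The Number of Peaks
4. Constructing the Peaks
5. Conclusion and Future Work

A. Proofs

## 1 Introduction

Norm-OOMs were introduced by Zhao and Jaeger [19] to avoid the negative probabilities that a learnt observable operator model may produce. A norm-OOM assigns to a word $w$ the probability $\|\varphi_wu\|^2$, where $\varphi_w$ is a product of matrices. The same models are now also studied as *uniform Born machines* [16]. Two of their features concern us here.

- The operators may rotate the state. This produces "probability clocks", which no finite *hidden Markov model* (HMM) can describe.
- The parameters are learnt by local search on the likelihood. The guarantee offered in Section 4.3 of [19] is convergence to a local maximum.

The value of this guarantee depends on two questions.

(Q1) *How many local maxima does the likelihood of a long training sequence have?*

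(Q2) *Where are they, and how poor can they be?*

Experience with other models of fixed dimension suggests that there should be few. If the normalized log-likelihood converges with two derivatives to a Morse function, its local maxima eventually correspond one-to-one to those of the limit [7]. Even for the Cauchy location model, the number of false maxima has a Poisson limit [15]. For Born machines, Tang, Khoo and Ying [17] found poor local optima numerically. We know of no earlier result on how their number grows with the sample.

We answer (Q1) up to a constant factor, for real models with invertible, absolutely irreducible operators and for mixing sources of full support. The number has order $N^D$, where
$$D=(\ell-1)(m^2-1).$$
Thus the smallest nontrivial model class already has about $N^3$ peaks. As to (Q2), peaks accumulate at every such model that has a clock and the right letter frequencies, however little else it has in common with the source.

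The proof has two closest predecessors. A product of powers of real affine functions has a critical point in each bounded chamber of their arrangement [18], a fact used in likelihood theory in [6]. Our likelihood has no zeros on the models considered, so a substitute for the arrangement is needed. Gorodetski and Kleptsyn [12] showed that i.i.d. products in $SL_2(\mathbb R)$ depending monotonically on one parameter have, outside the uniformly hyperbolic region, on the order of $N$ parameter values with deep cancellation. We construct hypersurfaces of cancellation in all $D$ directions, for every $m$ and for dependent letters. We then show that they enclose a constant multiple of $N^D$ peaks.

Section 2 fixes the setting and Section 3 states the results. Section 4 proves the lower bound from five lemmas, and Section 5 lists some open problems. The remaining proofs are collected in Appendix A.

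## 2 An Overview of the Learning Problem

### 2.1 Models, sources and peaks

Let $O=\{1,\dots,\ell\}$, with $\ell\ge2$, and let $m\geq 2$. A *tuple* is a family $A=(A_a)_{a\in O}$ of real $m\times m$ matrices. For a word $w=w_1\cdots w_n$ put $A_w=A_{w_n}\cdots A_{w_1}$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The product of the two largest singular values of $E$ is $\|\wedge^2E\|=\sigma_1\sigma_2$.

A *model* is a pair $(\varphi,u)$ with $\sum_a\varphi_a^{\mathsf T}\varphi_a=I$ and $\|u\|=1$. Given a training sequence $\bar s$ of length $N$, the target function of [19] is
$$L(\varphi,u)=\log\|\varphi_{\bar s}u\|. \tag{2.1}$$
For an interval of integers $I\subset(0,N]$, we let $A_I$ be the product belonging to the letters of $\bar s$ at those positions.

An orthogonal change of basis leaves $L$ unchanged, so local maxima come in continuous families. We count each family once.

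**Definition 1** *A* peak *is a compact connected set of models on which $L$ is constant, and strictly larger than at all other points of some neighbourhood. It has* prominence at least $h$ *if it maximizes $L$ on a compact neighbourhood on whose boundary $L$ is lower by at least $h$.*

So every continuous path from such a peak to a better model first loses $h$ in $L$.

**Definition 2** *A* mixing source *is a stationary process with $P(w)>0$ for all words $w$, such that*
$$\Big|\sum_{z\in O^g}P(xzy)-P(x)P(y)\Big|\le\psi(g)P(x)P(y)$$
*for all words $x,y$ and all $g\ge0$, where the $\psi(g)$ are finite and tend to $0$.*

Examples are the i.i.d. sources of full support, and the stationary HMMs of full support with a primitive transition matrix. Put $C_0=1+\psi(0)$. Then
$$P(xwy)\le C_0^2P(x)P(w)P(y). \tag{2.2}$$
We use this as a *decoupling principle*: at the cost of a constant factor in an upper bound, the letters in an interval may be treated as independent of all the others.

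"With high probability" means with probability tending to one as $N\to\infty$. Constants $c,C>0$ may change from line to line and never depend on $N$.

**Definition 3** *A tuple is* regular *if its matrices are invertible and have no common invariant subspace in $\mathbb C^m$ other than $0$ and $\mathbb C^m$. It has a* clock *if some product $A_w$ has a conjugate pair of simple non-real eigenvalues that exceed all its other eigenvalues in modulus.*

Both conditions are open, and almost every tuple is regular. The operator $\varphi_a$ of example (3.17) in [19] is a clock.

### 2.2 Removing the constraint

If the operators $\varphi$ of a model are regular, there is a unique positive definite $\varrho$ of trace one with $\sum_a\varphi_a\varrho\varphi_a^{\mathsf T}=\varrho$ [9]. The *letter frequencies* of the model are $q_a(\varphi)=\operatorname{tr}(\varphi_a\varrho\varphi_a^{\mathsf T})$. We call $\varphi$ *calibrated* if $q_a(\varphi)=P(a)$ for all $a$. The letter frequencies of $\bar s$ are denoted by $\hat q$.

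For a regular tuple $A$ and $\beta\in\mathbb R^\ell$, consider the map $G\mapsto\sum_ae^{\beta_a}A_a^{\mathsf T}GA_a$. By the Perron–Frobenius theorem for irreducible positive maps [9], it has exactly one positive definite eigenmatrix $G$ of trace $m$. The eigenvalue $\rho=\rho(A,\beta)$ is simple and equals the spectral radius. So $G$ and $\rho$ are analytic in $(A,\beta)$, and
$$\varphi_a(A,\beta)=\rho^{-1/2}e^{\beta_a/2}G^{1/2}A_aG^{-1/2}$$
are the operators of a model. Locally uniformly in $(A,\beta)$,
$$\max_uL(\varphi(A,\beta),u)=\log\|A_{\bar s}\|+\tfrac N2\big(\hat q\cdot\beta-\log\rho(A,\beta)\big)+O(1). \tag{2.3}$$

**Theorem 1** (i) *Let $A$ be regular and $q$ a positive probability vector. On the hyperplane $\sum_a\beta_a=0$, the function $q\cdot\beta-\log\rho(A,\beta)$ has a unique maximizer. It is the only point there with $q(\varphi(A,\beta))=q$.*

(ii) *At critical points of $L$ with $\varphi$ in a fixed compact set of regular tuples, $q(\varphi)=\hat q+O(1/N)$.*

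— The proof is in Appendix A.1.

Call $A$ *equivalent* to the tuples $(c_agA_ag^{-1})_a$, where $c_a>0$ and $g$ is invertible. Equivalence preserves regularity and clocks. By Theorem 1, every regular tuple is equivalent to the operators of a calibrated model.

The class of a regular tuple has dimension $m^2-1+\ell$. Indeed, suppose $ZA_a-A_aZ+t_aA_a=0$ for all $a$. Multiplying by $A_a^{-1}$ and taking traces gives $t_a=0$, and then $Z$ is scalar by Schur's lemma. So the classes have codimension $D$.

## 3 The Number of Peaks

**Theorem 2** *Let $\bar s$ be drawn from a mixing source. Let the operators $\varphi^*$ of a model be regular and calibrated and have a clock. Let $\mathcal N$ be any neighbourhood of $\varphi^*$ that is invariant under orthogonal changes of basis. Then there are $c,\kappa>0$ such that, with high probability, at least $cN^D$ peaks of prominence at least $N^\kappa$ have their operators in $\mathcal N$.*

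The proof occupies Section 4. By Theorem 1(ii), calibration cannot be dropped. Nor can the order $N^D$ be increased.

**Theorem 3** *For every sequence $\bar s$ of length $N\geq 1$, the critical points of $L$ with regular $\varphi$ form at most $CN^D$ connected components, where $C$ depends only on $m$ and $\ell$. In particular, at most $CN^D$ peaks contain a model with regular operators.*

— The proof is in Appendix A.2.

Theorem 2 applies both to very poor models and to the true one.

**Corollary 1** (i) *For every mixing source and every $K>0$ there are $c,\kappa>0$ such that, with high probability, at least $cN^D$ peaks with regular operators have prominence at least $N^\kappa$ and $L\le-KN$.*

(ii) *Let $\bar s$ be generated by a model $(\varphi^*,u^*)$ whose operators are regular and have a clock. Assume that their products of some fixed length span all $m\times m$ matrices. Then the conclusion of Theorem 2 holds around $\varphi^*$.*

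— The proof is in Appendix A.3.

Part (i) and Theorem 3 together answer (Q1). For large $K$, the peaks in (i) are far worse than uniform guessing. Their *description accuracy* in the sense of [19] approaches its infimum $-1$ as $K\to\infty$.

Both bounds use the following theorem of Barone and Basu [1].

**(BB)** *Fix the number of variables and the number of polynomials. Let $V\subset\mathbb R^n$ be a real variety of dimension at most $n'$, defined in degree at most $d_0$. The sign conditions of polynomials of degree at most $d$, where $d\ge2d_0$, have altogether $O(d_0^{\,n-n'}d^{\,n'})$ connected components on $V$.*

## 4 Constructing the Peaks

A long product of operators is nearly of rank one. So at time $t$ the past selects a vector and the future selects a covector. On the hypersurface of parameters where the two are orthogonal, the likelihood drops sharply. We call this hypersurface a *wall*.

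We proceed in four steps: (1) control typical products; (2) show that $D$ given times produce transversal walls with probability bounded below; (3) define chambers, and show that most are small and almost level; (4) count the chambers and find a peak in each.

### 4.1 Good pairs

Call a tuple of invertible matrices *generic* if any two non-commuting elements of the free group on $O$ are mapped to generators of a Zariski dense subgroup of $PGL_m(\mathbb C)$. Breuillard, Green, Guralnick and Tao show that complex tuples with this property exist, and generating a dense subgroup is a Zariski open condition in characteristic zero [5, Section 1]. Hence almost every real tuple is generic.

Let $\lambda_1\ge\lambda_2$ be the top two Lyapunov exponents of a tuple under the source. The lemma below shows that $\gamma=\lambda_1-\lambda_2$ is positive for a generic tuple. Put $\epsilon=\gamma/200$. A pair of matrices $(E,E')$ with $E\ne0$ is *good at length $n$* if
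$$\|E'\|\le e^{\epsilon n},\qquad\|\wedge^2E'\|\le e^{-(\gamma-\epsilon)n},\qquad\|EE'\|\ge e^{-\epsilon n}\|E\|. \tag{4.1}$$
It is *very good* if this holds with $\epsilon/2$ in place of $\epsilon$. When $E'$ comes from a word, $n$ is the length of that word.

**Lemma 1** *Let the source be mixing and $A^\circ$ generic. Then $\gamma>0$. Scale $A^\circ$ so that $\lambda_1=0$. There are $c_0,C>0$ such that, for all $A$ in a neighbourhood of $A^\circ$, all $E\ne0$ and a source word $w$ of any length $n$, both $(E,A_w)$ and $(E,A_w^{\mathsf T})$ are very good with probability at least $1-Ce^{-c_0n}$.*

— The proof is in Appendix A.4.

The next lemma is a form of the avalanche principle of Goldstein and Schlag [11]; see also [8].

**Lemma 2** *Let $(E_{j-1},E_j)$ be good at length $l_j$ for $j\ge1$, where $l_j\le l_{j+1}\le l_j+1$ and $l_1$ is large in terms of $\gamma$. Then $P_j=E_0\cdots E_j$ satisfies*
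$$\frac{\|P_{j+1}\|}{\|P_j\|}=\big(1+O(e^{-\gamma l_{j+1}/2})\big)\frac{\|E_jE_{j+1}\|}{\|E_j\|}\ge e^{-2\epsilon l_{j+1}}.$$

— The proof is in Appendix A.5.

### 4.2 Coordinates and walls

Assume the hypotheses of Theorem 2. Choose a small closed ball $\mathcal B$ around $0$ in the hyperplane $\sum_a\beta_a=0$. By Theorem 1(i), continuity and the ergodic theorem, there is a neighbourhood $\mathcal A$ of $\varphi^*$ in the space of all tuples with two properties:

- $\varphi(A,\beta)\in\mathcal N$ for all $A\in\mathcal A$ and $\beta\in\mathcal B$.
- With high probability, for all $A\in\mathcal A$,
$$\max_{\beta\in\partial\mathcal B}\big(\hat q\cdot\beta-\log\rho(A,\beta)\big)\le-\log\rho(A,0)-c. \tag{4.2}$$

A matrix is *proximal* if it has a simple eigenvalue that exceeds all the others in modulus.

**Lemma 3** *There are a generic $A^\circ\in\mathcal A$ and an affine family $A(\theta)$, $\theta\in\mathbb R^D$, through $A^\circ$ and transversal to its equivalence class, with the following property. Arbitrarily close to $A^\circ$ there is a member $A(\theta^*)$, together with words $b,z_1,\dots,z_D$, such that $A_b(\theta^*)$ is proximal and the functions*
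$$y(\theta)^{\mathsf T}A_{z_i}(\theta)x(\theta),\qquad i=1,\dots,D, \tag{4.3}$$
*vanish at $\theta^*$ with independent differentials. Here $x(\theta)$ and $y(\theta)$ are the dominant right and left unit eigenvectors of $A_b(\theta)$.*

— The proof is in Appendix A.6. It is the only place where the clock is used.

Scale the whole family so that $\lambda_1(A^\circ)=0$. This changes neither the models nor (4.2). Take $A(\theta^*)$ in the neighbourhood given by Lemma 1. Choose affine coordinates in which $\theta^*=0$ and (4.3) has Jacobian $I$ at $0$. Let $\Omega$ be a small closed ball around $0$, on which Lemma 1, transversality and the two properties above all hold.

**Scales.** Fix $K_1$ with $c_0K_1\ge2$ and $\gamma K_1\ge4$, and put
$$n_j=\lceil K_1\log j\rceil,\qquad k=n_N.$$
Suppose $E$ and $E'$ are products, possibly transposed, of $n_j$ or $n_{j+1}$ letters. The four norms in (4.1) are then at least $j^{-O(1)}$, and are Lipschitz in $\theta$ with constant $j^{O(1)}$. The same holds on $\|\theta\|\le1/j$ if $E$ is $(A_b(\theta)/\mu)^j$ or its transpose, where $\mu$ is the dominant eigenvalue of $A_b(0)$.

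Hence there is $K_2\ge2$ with the following *stability property* for all large $j$: if such a pair is very good at one point, it is good at all points within distance
$$r_j=j^{-K_2}.$$
We set $\kappa=1/(4K_2)$.

**Lemma 4** *There are constants $p_0,n_*>0$ and, for large $N$, an integer $T\asymp N^\kappa\log N$ and a set $\mathcal W$ of $D$-tuples of words of length $2T$, with $P^{\otimes D}(\mathcal W)\ge p_0$, such that the following holds. Index the letters of each word by $(-T,T]$.*

*For each member of $\mathcal W$ there are a point $v$ and a $C^1$ map $f=(f_1,\dots,f_D)$ on the ball $\|\theta-v\|\le2N^{-1/2}$. This ball lies in the interior of $\Omega$, and*
$$f(v)=0,\qquad\|f'-I\|\le1/(4D).$$
*On the ball, for $n_*\le n\le T$, the products formed from the $i$-th word satisfy*
$$e^{-3\epsilon n}\le\|A_{(0,n]}\|,\ \|A_{(-n,0]}\|\le e^{3\epsilon n}, \tag{4.4}$$
$$\|A_{(-n,n]}\|\le e^{3\epsilon n}\big(|f_i|+e^{-\gamma n/2}\big). \tag{4.5}$$
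*Moreover, there is a point $\tilde v$, defined for all $D$-tuples of words and depending only on their letters in $(-k,k]$, with $\|\tilde v-v\|\le e^{-\gamma k/2}$ on $\mathcal W$. It always lies in $\frac12\Omega$.*

— The proof is in Appendix A.7.

The walls are the zero sets of the $f_i$, and $v$ is their common vertex.

### 4.3 The envelope and its chambers

Cut $\bar s$ into consecutive *blocks* of length $k$, leaving a remainder shorter than $k$. Let $E_j(\theta)$ be the transposed product of the $j$-th block. Define
$$F=\log\|A_{\bar s}\|_F,\qquad S_j=\log\frac{\|E_jE_{j+1}\|_F}{\|E_j\|_F},\qquad S=\sum_jS_j.$$
We call $S$ the *envelope*. By invertibility, $S_j=O(k)$.

If $(E_{j-1},E_j)$ and $(E_j,E_{j+1})$ are good, then $\sigma_2/\sigma_1\le e^{-\gamma k/2}\le N^{-2}$ for both $E_j$ and $E_jE_{j+1}$. In that case
$$S_j=\log\big(\|E_jE_{j+1}\|/\|E_j\|\big)+O(N^{-2}). \tag{4.6}$$
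For an interval $I$, let $S_I$ be the sum of those $S_j$ for which blocks $j$ and $j+1$ lie in $I$.

**Lemma 5** *With high probability, for all $\theta\in\Omega$ and all intervals $I\subset(0,N]$,*
$$\log\|A_I\|\le S_I+O(k)\qquad\text{and}\qquad S_I\ge-\epsilon|I|-O(k).$$

— The proof is in Appendix A.8.

Put $H=3N^\kappa$. A *chamber* is a connected component of
$$U=\{\theta\in\Omega:F(\theta)\ge S(\theta)-H\}.$$
Within $\Omega$, this set is defined by one polynomial inequality of degree at most $4N$.

If $S_j$ is not constant, its level sets are varieties of dimension at most $D-1$, defined in degree at most $4k$. By (BB), each of them meets $O(kN^{D-1})$ chambers. The oscillation of $S_j$ on a chamber $\mathcal C$ is the measure of the set of levels that $\mathcal C$ meets. Integrating over a range of length $O(k)$, and summing over the at most $N/k$ indices, gives
$$\sum_{\mathcal C}\operatorname{osc}_{\mathcal C}S=O(kN^D).$$
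The same argument for the coordinate functions gives $\sum_{\mathcal C}\operatorname{diam}\mathcal C=O(N^{D-1})$.

The function
$$J(\theta)=\tfrac12\max_{\beta\in\mathcal B}\big(\hat q\cdot\beta-\log\rho(A(\theta),\beta)\big)$$
is Lipschitz, uniformly in $\hat q$. Call a chamber *small* if
$$\operatorname{diam}\mathcal C\le N^{-1/2}\qquad\text{and}\qquad\operatorname{osc}_{\mathcal C}(S+NJ)\le H/2. \tag{4.7}$$
Since $k=o(H)$, the two sums show that *all but $o(N^D)$ chambers are small*.

### 4.4 Counting the chambers

Consider the lists $\tau=(t_1,\dots,t_D)$ of times in $[2T,N-2T]$ with mutual distances at least $3T$. There are $(1-o(1))N^D$ of them. Call $\tau$ *successful* if the words in its windows $(t_i-T,t_i+T]$ form a member of $\mathcal W$.

By mixing, up to $2D$ windows separated by gaps of at least $T$ have a joint law within a factor $1+o(1)$ of the product law. All but $o(N^{2D})$ pairs of lists have their windows so separated. By Chebyshev's inequality, at least $p_0N^D/2$ lists are successful with high probability.

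**A test point for each list.** Put $\delta=e^{-\gamma k/4}\le1/N$ and
$$p_\tau=\tilde v+\delta(1,\dots,1).$$
This point depends only on the letters in the *inner intervals* $(t_i-k,t_i+k]$. Call $\tau$ *typical* if the following hold at $p_\tau$.

(T1) $\|A_I\|\ge e^{-2\epsilon k}$ for every interval $I$ of length $2k$ that avoids the inner intervals.

(T2) For every block $j$ that avoids the inner intervals, $(E_{j-1},E_j)$ and $(E_0E_1\cdots E_{j-1},E_j)$ are good, where $E_0$ is the identity.

By decoupling and Lemma 1, each of these $O(N)$ conditions fails with probability $O(N^{-2})$. By Markov's inequality, all but $o(N^D)$ lists are typical with high probability.

For a typical list, apply Lemma 2 and (4.6) to each of the $D+1$ runs of blocks that avoid the inner intervals. Start each chain with the product of everything before the run. Only $O(k)$ letters lie outside the runs, so
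$$F(p_\tau)\ge S(p_\tau)-O(k). \tag{4.8}$$
Thus $p_\tau$ lies in a chamber $\mathcal C_\tau$.

From now on we consider only successful, typical lists, and we assume the conclusion of Lemma 5.

**Chambers do not meet walls.** Suppose $f_i(\theta)=0$, and let $I$ be the window of $t_i$. Apply (4.5) to $I$, and Lemma 5 to $I$ and the two intervals beside it. This gives
$$F\le S-S_I+\log\|A_I\|+O(k)\le S-(\gamma/2-5\epsilon)T+O(k)<S-H.$$
So $\theta\notin U$. Also $f_i(p_\tau)>0$, by the bound on $f'-I$.

Let $\mathcal C'_\tau$ be the component of $p_\tau$ in $U\cap\{\|\theta-p_\tau\|\le N^{-1/2}\}$. All the $f_i$ are positive on $\mathcal C'_\tau$. For $\theta\in\mathcal C'_\tau$ it follows that $(\theta-v)_i\ge-\|\theta-v\|/(4D)$, and hence
$$\textstyle\sum_i(\theta-v)_i\ge\frac12\|\theta-v\|. \tag{4.9}$$

**Few lists share a chamber locally.** Call $\tau$ and $\tau'$ *linked* if $p_{\tau'}\in\mathcal C'_\tau$ and $p_\tau\in\mathcal C'_{\tau'}$. We claim that each list is linked to $O(1)$ others.

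Write $p,v$ and $p',v'$ for the points of two linked lists. Adding the two instances of (4.9) gives
$$\textstyle\|p'-v\|+\|p-v'\|\le2\sum_i(p-v)_i+2\sum_i(p'-v')_i=O(\delta).$$
So the wall functions of $\tau'$ are $O(\delta)$ at $p$. After enlarging $n_*$, (4.5) shows that every time $t'$ of $\tau'$ satisfies
$$\|A_{(t'-n,t'+n]}(p)\|\le e^{-\gamma n/5}\qquad(n_*\le n\le k). \tag{4.10}$$
Taking $n=k$ and using (T1), we find that $\Delta=|t'-t_i|<2k$ for some $i$.

Suppose $\Delta\ge2n_*$, and put $n=\lfloor\Delta/2\rfloor$. Apply (4.4) at $t_i$, on the side of $t'$, with lengths $\Delta+n$ and $\Delta-n$. Submultiplicativity gives
$$\|A_{(t'-n,t'+n]}(p)\|\ge e^{-6\epsilon\Delta}\ge e^{-18\epsilon n},$$
which contradicts (4.10). So every time of $\tau'$ is within $2n_*$ of a time of $\tau$. This proves the claim.

It follows that a small chamber contains the test points of $O(1)$ lists. A chamber of large diameter might contain many more, and we must bound their total.

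**Few lists lie in chambers of large diameter.** Cover $\Omega$ by a grid of closed cubes of diameter $N^{-1/2}$, chosen so that no test point lies on a grid hyperplane. There are $O(N^{1/2})$ such hyperplanes. Call a component of the intersection of $U$ with a cube a *piece*. Lists whose test points lie in the same piece are linked, so a piece contains $O(1)$ test points.

By (BB), the intersection of $U$ with a grid flat of codimension $e$ has $O(N^{D-e})$ components. More precisely, the bound of [1, Theorem 1.1] with individual degrees says that, on a variety of bounded degree and dimension $n'$, the sign conditions of a family $\mathcal P$ have
$$O\Big(\sum_{\mathcal I\subset\mathcal P,\ |\mathcal I|\le n'}\ \prod_{Q\in\mathcal I}\deg Q\cdot\max(1,\max_{Q\in\mathcal I}\deg Q)^{n'-|\mathcal I|}\Big)$$
components. Apply it on one grid hyperplane, with $\mathcal P$ consisting of the two polynomials that define $U$ and the $O(N^{1/2})$ linear grid functions. The result is $O(N^{D-1})$. Each such component within $U$ lies in at most $2^D$ pieces.

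Thus only $O(N^{D-1/2})$ pieces touch a grid hyperplane, and they contain $o(N^D)$ test points. Every other piece is a whole chamber. Hence at least $cN^D$ distinct chambers contain a test point. Discarding the $o(N^D)$ chambers that are not small, we conclude that *with high probability, at least $cN^D$ small chambers in the interior of $\Omega$ contain a point satisfying* (4.8).

### 4.5 From chambers to peaks

Let $\mathcal C$ be such a chamber and $p$ its test point. Let $\mathcal R_{\mathcal C}$ be the compact set of models
$$\big(R\,\varphi(A(\theta),\beta)R^{\mathsf T},\,u\big),\qquad\theta\in\mathcal C,\quad\beta\in\mathcal B,\quad R\text{ orthogonal},\quad\|u\|=1.$$

If $\theta$ and $\beta$ are interior points, the model is interior to $\mathcal R_{\mathcal C}$. Indeed, by transversality any nearby model has operators $c_agA_a(\theta')g^{-1}$, with $\theta'$ and the $c_a$ close to their original values. Write $c_a^2=e^{\beta'_a}/\rho'$ with $\sum_a\beta'_a=0$. The model constraint says that $g^{\mathsf T}g$ is a positive definite eigenmatrix for $(A(\theta'),\beta')$. So the operators are orthogonally conjugate to $\varphi(A(\theta'),\beta')$.

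Put $M=S(p)+NJ(p)$. By (2.3) and (4.8), the maximum of $L$ on $\mathcal R_{\mathcal C}$ is at least $M-O(k)$. On the boundary there are two cases.

- If $\theta\in\partial\mathcal C$, then $F=S-H$. By (4.7), $L\le M-H/2+O(1)$.
- If $\beta\in\partial\mathcal B$, then Lemma 5, (4.2) and (4.7) give $L\le M+H/2+O(k)-cN$.

In both cases $L$ is below its maximum by at least $N^\kappa$. The maximizers form a semialgebraic set, so they have finitely many components. Each component is a peak of prominence at least $N^\kappa$, with operators in $\mathcal N$.

Finally, an equivalence class meets $A(\Omega)$ transversally, and so in a discrete set. These sets form a semialgebraic family, so their sizes are bounded. Hence one peak arises from only $O(1)$ chambers. This proves Theorem 2. $\square$

## 5 Conclusion and Future Work

For real norm-OOMs with regular operators, trained on one sequence from a mixing source, the number of peaks has exact order $N^{(\ell-1)(m^2-1)}$. Among regular models with a clock, the limits of peaks are exactly the calibrated models. In this region, local optimality therefore certifies the letter frequencies and, asymptotically, nothing more.

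These results concern the likelihood itself. They do not show that the algorithm of [19] fails from a random start, since its sign changes and finite steps can jump across a valley. The constants are also not explicit. It would be useful to know which step sizes escape the peaks, and at which sample sizes the peaks first matter.

Two further cases remain open: regions without a clock, and complex operators. In the complex case a wall has real codimension two and encloses nothing. This suggests that complex parameters may ease learning even when a real model fits the source.

## A Proofs

### A.1 Proof of Theorem 1

(i) We have
$$\log\rho=\lim_n\frac1n\log\sum_{w\in O^n}e^{\beta_{w_1}+\dots+\beta_{w_n}}\|A_w\|_F^2.$$
So $\log\rho$ is convex in $\beta$. Writing $\operatorname{spr}$ for the spectral radius, we also get
$$\log\rho\ge\beta_a+2\log\operatorname{spr}A_a\qquad(a\in O). \tag{A.1}$$
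Hence $q\cdot\beta-\log\rho$ is concave on the hyperplane and tends to $-\infty$ at infinity. Being analytic, it cannot be constant on a segment. So it has exactly one critical point, its maximizer. First-order perturbation of the simple eigenvalue gives $\nabla_\beta\log\rho=q(\varphi(A,\beta))$, and the claim follows.

(ii) Take $A=\varphi$, and vary $\beta$ with initial state $G^{1/2}u/\|G^{1/2}u\|$. Along this family,
$$L=\tfrac N2(\hat q\cdot\beta-\log\rho)+\log\|G^{1/2}\varphi_{\bar s}u\|-\log\|G^{1/2}u\|.$$
At $\beta=0$ the last two terms have derivatives bounded independently of $\bar s$. The first has gradient $\frac N2(\hat q-q(\varphi))$. $\square$

### A.2 Proof of Theorem 3

We use standard semialgebraic geometry [3]. The equivalence classes of regular tuples have a semialgebraic set $\Sigma$ of representatives. All classes have codimension $D$, so $\Sigma$ lies in a fixed variety of dimension $D$.

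Write $\varphi_a=c_agA_ag^{-1}$ with $A\in\Sigma$. The tangent directions to the set of models are given by skew matrices acting on the stacked operators and on $u$. Set the derivative of $\|\varphi_{\bar s}u\|^2$ to zero along a basis of these skew matrices.

In each equation the factor $\prod_tc_{s_t}^2$ can be divided out, and adjacent factors $g^{-1}g$ cancel. After clearing denominators we obtain boundedly many equations, of degree at most $2N$ in $A$ and of *bounded* degree in $(c,g,u)$. The model constraints have the same form.

Regard these as conditions on $(c,g,u)$, with a coefficient vector of bounded length. By Hardt's triviality theorem, the coefficient space has a fixed finite semialgebraic partition over whose parts the solution sets form trivial families. The coefficients are polynomials of degree $O(N)$ in $A$. By (BB), the preimages of the parts in $\Sigma$ have $O(N^D)$ components. Over each of them the solutions have $O(1)$ components. The critical set is a continuous image of the solution set, which proves the first claim.

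The function $L$ is constant on each component of the critical set. So a component that meets a peak is contained in it. Distinct peaks are disjoint, and the second claim follows. $\square$

### A.3 Proof of Corollary 1

(i) For small $t>0$ put
$$A_1=\begin{pmatrix}1&0\\0&t^2\end{pmatrix}\oplus t^2I_{m-2},\qquad A_a=\begin{pmatrix}0&t\\-t&1\end{pmatrix}\oplus t^2I_{m-2}\quad(a\ge2).$$
The dominant eigenvalues of $A_2A_1$ are $t^2e^{\pm i\pi/3}$, so there is a clock. Perturb the tuple to make it regular, keeping the clock and the bounds
$$\|A_a\|\le2,\qquad\operatorname{spr}A_a\ge\tfrac12,\qquad\|A_2A_1\|\le2t.$$
Let $\varphi^*=\varphi(A,\beta)$ be calibrated. By (A.1), $\sum_aP(a)\beta_a-\log\rho\le\log4$.

Split $\bar s$ into its $(P(12)+o(1))N$ occurrences of the word $12$ and single letters. Measure each factor $E$ by the submultiplicative norm $\|G^{-1/2}EG^{1/2}\|$. In a small neighbourhood of $\varphi^*$, these norms are at most twice their values at $\varphi^*$. So on this neighbourhood and its orthogonal conjugates,
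$$L/N\le P(12)\log t+C+o(1),$$
with an absolute constant $C$. Choose $t$ small and apply Theorem 2.

(ii) The spanning assumption says that the map $X\mapsto\sum_a\varphi^*_aX\varphi_a^{*\mathsf T}$ is primitive. Its iterates therefore converge to $X\mapsto(\operatorname{tr}X)\varrho$. Since $\varrho$ is positive definite, the $g$-th iterate of every positive semidefinite matrix of trace one lies between $(1-\psi(g))\varrho$ and $(1+\psi(g))\varrho$, with finite $\psi(g)\to0$.

Hence $P(w)=\operatorname{tr}(\varphi^*_w\varrho\varphi_w^{*\mathsf T})$ is a mixing source, and $\varphi^*$ is calibrated for it. As $u^*u^{*\mathsf T}\le C\varrho$, the law of $\bar s$ is at most $CP$. So the conclusion of Theorem 2 transfers. $\square$

### A.4 Proof of Lemma 1

We adapt the martingale argument of Guivarc'h and Raugi [13] to mixing sources. Write $A=A^\circ$. Two known facts are used.

- A Zariski dense subsemigroup of $PGL_m(\mathbb R)$ contains a proximal element [2, Chapter 6].
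- If the products of a bounded, stationary, ergodic sequence of matrices tend to zero almost surely, their top Lyapunov exponent is negative [4].

Let $(Y_t)$ be the two-sided source. Start a direction $X$ at a remote past time and update it by $X_t=A_{Y_t}X_{t-1}$. Average over the starting time and take a weak limit. This gives a stationary process $(Y_t,X_t)$, with $X_t$ in projective space. Let $\nu$ be the law of $X_0$. The mixing bound passes to the limit, so
$$\operatorname{law}(X_0\mid Y_1\cdots Y_n=w)\le C_0\nu. \tag{A.2}$$

**Step 1: $\nu$ vanishes on proper subspaces.** Otherwise, choose a proper subspace $V$ of positive mass and least dimension. The masses of all subspaces of this dimension sum to at most one.

By genericity, the stabilizer of $V$ in the free group is abelian, and hence cyclic. It has at most $4n+1$ elements of length at most $2n$. So at most $4n+1$ words of length $n$ give the same subspace $A_w^{-1}V$. By (A.2),
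$$\nu(V)\le C_0\sum_{w\in O^n}P(w)\nu(A_w^{-1}V)\le C_0(4n+1)\max_{w\in O^n}P(w).$$
The maximum decays exponentially, as one sees by keeping only widely spaced letters of $w$. This is a contradiction.

**Step 2: products approach rank one.** Let $\mathcal K$ be the weakly compact set of probability measures bounded by $C_0\nu$. By Step 1, the image measure $M\nu'$ is continuous in $M\ne0$ and $\nu'\in\mathcal K$.

Let $\nu_w$ be the law of $X_0$ given that the past ends in $w$. By (A.2), $\nu_w\in A_w\mathcal K$. For $W_n=Y_{1-n}\cdots Y_0$, the measures $\nu_{W_n}$ form a martingale. They converge almost surely to a measure $\nu_\infty$ with mean $\nu$. The increments over any fixed number of steps are square summable. So almost surely, for every word $z$ and every continuous $h$,
$$\frac{P(zW_n)}{P(W_n)}\big(\nu_{zW_n}(h)-\nu_{W_n}(h)\big)^2\to0. \tag{A.3}$$

Let $M$ be a limit point of $A_{W_n}/\|A_{W_n}\|$. Then $\nu_\infty\in M\mathcal K$. Fix $g$ with $\psi(g)\le\frac12$. For every $z$ and $n$, some $z'\in O^g$ satisfies $P(zz'W_n)\ge\frac12\ell^{-g}P(z)P(W_n)$. Passing to a subsequence in (A.3), we find for every $z$ a word $z'\in O^g$ with
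$$\nu_\infty\in MA_{z'}A_z\mathcal K.$$

Let $A_b$ be proximal, with dominant eigenvector $x$. By Zariski density there is a word $v$ with $MA_{z'}A_vx\ne0$ for all $z'\in O^g$. Take $z=b^jv$ and let $j\to\infty$. Along a subsequence, the normalized matrices $MA_{z'}A_z$ converge to a matrix of rank one. So $\nu_\infty$ is a point mass. As $\nu_\infty\in M\mathcal K$, Step 1 forces the range of $M$ to be that line.

**Step 3: the gap.** Apply Step 2 to the reversed source and the transposed tuple, which satisfy the same hypotheses. Put $A^{(n)}=A_{Y_n}\cdots A_{Y_1}$. All limit points of $A^{(n)}/\|A^{(n)}\|$ have the form $x'y^{\mathsf T}$. Here the direction $y$ depends only on $Y_1,Y_2,\dots$, and its law vanishes on proper subspaces.

Represent directions by unit vectors. By (A.2), $y^{\mathsf T}X_0\ne0$ almost surely. Hence $\|A^{(n)}X_0\|/\|A^{(n)}\|$ has a positive limit, and
$$\wedge^2A^{(n)}/\|A^{(n)}X_0\|^2\to0.$$
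These are the products of the stationary sequence $\wedge^2A_{Y_t}/\|A_{Y_t}X_{t-1}\|^2$, and their exponent is $\lambda_2-\lambda_1$. The second fact above, applied on each ergodic component, gives $\gamma>0$.

**Step 4: large deviations.** By compactness, $\sup_{\|x\|=1}\Pr(|y^{\mathsf T}x|<t)\to0$ as $t\to0$. So, given $\eta>0$, there is a length $n_0$ with the following property. For every unit vector $x$, a source word $w$ of length $n_0$ satisfies
$$\|A_w\|\le e^{\eta n_0},\qquad\|\wedge^2A_w\|\le e^{(\eta-\gamma)n_0},\qquad\|A_wx\|\ge e^{-\eta n_0}$$
with probability at least $1-\eta$. There are finitely many such words, all with invertible products. So the same holds with $2\eta$ in the exponents for all nearby tuples.

Cut a word of length $n$ into segments of length $n_0$, and test each segment on the direction produced so far. Given the past, a segment fails with probability at most $C_0\eta$. By Azuma's inequality, the fraction of failures is at most $2C_0\eta$, except with exponentially small probability. A failure costs $O(n_0)$ in each logarithm, with a constant independent of $\eta$.

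For small $\eta$ this proves the claim for $(E,A_w^{\mathsf T})$: start from a top right singular vector $x$ of $E$, so that $\|EA_w^{\mathsf T}\|\ge\|E\|\,\|A_wx\|$. The reversed, transposed system gives the claim for $(E,A_w)$. $\square$

### A.5 Proof of Lemma 2

For any vectors $a,a',b,b'$,
$$\big|(a^{\mathsf T}Eb)(a'^{\mathsf T}Eb')-(a^{\mathsf T}Eb')(a'^{\mathsf T}Eb)\big|\le\|\wedge^2E\|\,\|a\|\|a'\|\|b\|\|b'\|.$$
Put $a=P^{\mathsf T}a_0$ and $b=E'b_0$. Maximize each of the two products over unit vectors $a_0,b_0,a',b'$. This gives
$$\big|\,\|PEE'\|\|E\|-\|PE\|\|EE'\|\,\big|\le\|P\|\,\|\wedge^2E\|\,\|E'\|. \tag{A.4}$$

Let $R_j=\|P_{j+1}\|/\|P_j\|$ and $R'_j=\|E_jE_{j+1}\|/\|E_j\|$. Then $R_0=R_0'$. Goodness gives $R'_j\ge e^{-\epsilon l_{j+1}}$, and also $\|E_j\|\ge e^{-\epsilon l_j}$ for $j\ge1$. If $R_{j-1}\ge e^{-2\epsilon l_j}$, then (A.4) yields
$$\Big|\frac{R_j}{R'_j}-1\Big|\le\frac{\|\wedge^2E_j\|\,\|E_{j+1}\|}{R_{j-1}\|E_j\|R'_j}\le Ce^{-(\gamma-6\epsilon)l_{j+1}}.$$
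For large $l_1$ this implies $R_j\ge e^{-2\epsilon l_{j+1}}$, which completes the induction. $\square$

### A.6 Proof of Lemma 3

Let the clock word be $d$. Near $\varphi^*$, write the dominant eigenvalues of $A_d$ as $re^{\pm i\omega}$, with $0<\omega<\pi$.

The analytic function $\omega$ is not constant. If it had the constant value $\omega_0$, the polynomial $\det(A_d\otimes I-e^{2i\omega_0}I\otimes A_d)$ would vanish on an open set, and hence everywhere. But it is nonzero when all $A_a=I$.

So we can choose a generic $A^\circ\in\mathcal A$ at which $\nabla\omega\ne0$ and $\omega/\pi$ is irrational. Take any transversal affine family, with $A(\theta^\circ)=A^\circ$. As $\omega$ is constant on equivalence classes, its gradient along the family is also nonzero. Choose $b$ with $A_b^\circ$ proximal.

Let $\Pi$ be the spectral projector of $A_d$ for $re^{i\omega}$. By irreducibility there is a word $w'$ for which $h^{\mathsf T}=y^{\mathsf T}A_{w'}\Pi$ is nonzero at $\theta^\circ$. The real and imaginary parts of $h$ are independent, since $h$ is a left eigenvector with a non-real eigenvalue.

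Put $\zeta_w=h^{\mathsf T}A_wx$, and $\alpha_w=\arg\zeta_w$ whenever $\zeta_w(\theta^\circ)\ne0$. Near $\theta^\circ$,
$$\frac{y^{\mathsf T}A_{wd^nw'}\,x}{2r^n}=|\zeta_w|\cos(n\omega+\alpha_w)+O(e^{-cn})\quad\text{in }C^1. \tag{A.5}$$

**The gradients of the $\alpha_w$ span $\mathbb R^D$.** Suppose they all annihilate a direction $\xi\ne0$ at $\theta^\circ$. Denote derivatives along $\xi$ by dots. Every pair $(X,g)=(\dot A_wA_w^{-1},A_w)$ then satisfies
$$\operatorname{Im}\Big[\overline{h^{\mathsf T}gx}\,\big(\dot h^{\mathsf T}gx+h^{\mathsf T}g\dot x+h^{\mathsf T}Xgx\big)\Big]=0. \tag{A.6}$$
This condition is unchanged by scaling $g$ or adding a real scalar to $X$. So it is an algebraic condition on $\mathfrak{pgl}_m(\mathbb R)\rtimes PGL_m(\mathbb R)$. The pairs form a semigroup. Their Zariski closure $\mathcal G$ is therefore a group, on which (A.6) holds.

The intersection $\mathcal G\cap\mathfrak{pgl}_m(\mathbb R)$ is a linear subspace, invariant under a Zariski dense subgroup of $PGL_m$. So it is zero or everything.

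- Suppose it is everything. Fix $g=A_w$ with $h^{\mathsf T}gx\ne0$. Then (A.6) holds for all $X$. But $h^{\mathsf T}Xgx$ takes every complex value, which is a contradiction.
- Suppose it is zero. Then $\mathcal G$ has Lie algebra isomorphic to $\mathfrak{pgl}_m(\mathbb R)$ and finitely many components. By complete reducibility, its affine action $Z\mapsto X+gZg^{-1}$ has a fixed point $Z$. This means $\dot A_a=ZA_a-A_aZ+t_aA_a$ for some reals $t_a$, which contradicts transversality.

**Choice of the words.** Let $\mathcal H$ be the hypersurface $\omega=\omega(\theta^\circ)$. Choose $w_1,\dots,w_{D-1}$ so that the $\alpha_{w_i}$ are local coordinates on $\mathcal H$.

For each $i$, let $n\to\infty$ along integers for which $n\omega(\theta^\circ)+\alpha_{w_i}(\theta^\circ)\to\pi/2$ modulo $2\pi$. On $\mathcal H$, the function (A.5) converges in $C^1$ to $-|\zeta_{w_i}|\sin(\alpha_{w_i}-\alpha_{w_i}(\theta^\circ))$. For large exponents, these $D-1$ functions therefore have a nondegenerate common zero on $\mathcal H$, as close to $\theta^\circ$ as we wish. This fixes $z_1,\dots,z_{D-1}$.

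Near that point, their common zero set in $\mathbb R^D$ is a curve along which $\omega$ has nonzero derivative. On any short arc of this curve, (A.5) with $w=w_1$ and $n$ large has a simple zero. This gives $z_D$ and $\theta^*$. $\square$

### A.7 Proof of Lemma 4

The vertex depends on the same letters whose products we must control at it. We therefore reveal the letters in stages, in the spirit of multiscale analysis [10].

Let $j_0$ be a large constant. Until it is fixed, all implied constants are independent of $j_0$. Put $j_2=\lceil N^\kappa\rceil$ and $T_j=n_{j_0+1}+\dots+n_j$.

We require the $i$-th word to contain the *core* $b^{j_0}z_ib^{j_0}$, starting at position $1$. Let $l_0$ be the greatest core length, and put $T=T_{j_2}+l_0$. On each side of each core, mark consecutive segments of lengths $n_{j_0+1},\dots,n_{j_2}$, going outwards.

For one word, let $E_{j_0}=(A_b/\mu)^{j_0}$, and for $j>j_0$ let $E_j$ be the product of the left segment of index $j$. Define $E_j'$ in the same way on the right, with all matrices transposed. Put
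$$P_j=E_{j_0}\cdots E_j,\qquad\Pi_j=P_jP_j^{\mathsf T}/\|P_j\|_F^2,$$
and define $P'_j,\Pi'_j$ likewise. The core and its segments up to index $j$ have the product $\mu^{2j_0}P_j'^{\mathsf T}A_{z_i}P_j$. With $x=x(0)$ and $y=y(0)$, set
$$f_i^{(j)}=y^{\mathsf T}\Pi'_jA_{z_i}\Pi_jx.$$

**The first stage.** On $\|\theta\|\le1/j_0$ we have $\|E_{j_0}\|\asymp1$ and $\|\wedge^2E_{j_0}\|\le Ce^{-\gamma'j_0}$, for some $\gamma'>0$. The matrices $\Pi_{j_0}$ and $\Pi'_{j_0}$ are within $O(e^{-cj_0})$, in $C^1$, of $x(\theta)x(\theta)^{\mathsf T}$ and $y(\theta)y(\theta)^{\mathsf T}$. So $f^{(j_0)}$ has Jacobian $I+O(1/j_0)$ there, and it has a zero $v_{j_0}=O(e^{-cj_0})$.

**The induction.** Suppose a zero $v_j$ of $f^{(j)}$ has been determined from the segments up to index $j$. Let $\Omega_j$ be the ball of radius $r_j$ around it. Say that stage $j+1$ *succeeds* if all $2D$ pairs $(E_j,E_{j+1})$ and $(E'_j,E'_{j+1})$ are very good at $v_j$.

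By stability, these pairs are then good on $\Omega_j$. The balls are nested, as we check below, so all earlier pairs are good there too. Lemma 2 gives, on $\Omega_j$ and for $h=j,j+1$,
$$ce^{-2\epsilon T_h}\le\|P_h\|\le Ce^{\epsilon T_h},\qquad\frac{\sigma_2(P_h)}{\sigma_1(P_h)}\le Ce^{-\gamma'j_0-(\gamma-5\epsilon)T_h}. \tag{A.7}$$
The sine of the angle between the top left singular vectors of $P_j$ and $P_{j+1}$ is at most $\sigma_2(P_j)\|E_{j+1}\|/\|P_{j+1}\|$. Therefore
$$\|\Pi_{j+1}-\Pi_j\|\le j^{O(1)}e^{-\gamma'j_0-(\gamma-5\epsilon)T_j}.$$

The entries of $\Pi_{j+1}-\Pi_j$ are ratios of polynomials of degree $O(j^2)$, with denominator $\|P_j\|_F^2\|P_{j+1}\|_F^2$. By (A.7), this denominator varies on $\Omega_j$ by a factor of at most $j^{O(1)}e^{12\epsilon T_j}$. On a ball of radius $r$, the gradient of a polynomial of degree $d$ is at most $d^2/r$ times its supremum [14]. Hence
$$\|\Pi_{j+1}-\Pi_j\|_{C^1(\Omega_j)}\le j^{O(1)}e^{-\gamma'j_0-(\gamma-17\epsilon)T_j}\le\eta_j:=e^{-\gamma'j_0/2-3\gamma T_j/4}. \tag{A.8}$$
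The last inequality holds for large $j_0$, because $j_0+T_j\ge j$. The same bounds hold on the right side.

We have $\eta_j\le e^{-cj}$ and $\sum_{h\ge j}\eta_h\le2\eta_j$. So $f^{(j+1)}-f^{(j)}=O(\eta_j)$ in $C^1(\Omega_j)$, and the Jacobian of $f^{(j+1)}$ stays within $1/(4D)$ of $I$. The contraction principle gives a zero $v_{j+1}=v_j+O(\eta_j)$. Since $\eta_j$ is much smaller than $r_j-r_{j+1}$, we get $\Omega_{j+1}\subset\Omega_j$.

**The probability.** Let $\mathcal W$ be the event that the cores are present and all stages up to $j_2$ succeed. Let $p_*>0$ be the product of the probabilities of the cores.

Apply (2.2) to one new segment. The point $v_j$ and the first member of the pair depend only on the other letters, and the core lies wholly on one side of the segment. By Lemma 1, the probability that the cores are present and stage $j+1$ is the first to fail is at most $Cp_*j^{-2}$. Now fix $j_0$ so large that all the estimates above hold and these probabilities sum to at most $p_*/2$. Then $p_0=p_*/2$ works.

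**The conclusions.** Take $v=v_{j_2}$ and $f=f^{(j_2)}$. Note that $r_{j_2}\asymp N^{-1/4}$, which exceeds $2N^{-1/2}$.

For large $n\le T$, let $j$ be the largest index with $T_j+l_0\le n$. Then $n-T_j=O(\log n)$. Adding or removing $O(\log n)$ letters at the ends of a word changes the norm of its product by a factor $n^{O(1)}$. So (A.7) gives (4.4).

Let $e,e'$ be the top left singular vectors of $P_j,P'_j$. By the first stage and (A.8), $|e^{\mathsf T}x|$ and $|y^{\mathsf T}e'|$ are at least $\frac12$. By (A.7),
$$f_i^{(j)}=(y^{\mathsf T}e')(e'^{\mathsf T}A_{z_i}e)(e^{\mathsf T}x)+O(\eta_j).$$
Since $f_i=f_i^{(j)}+O(\eta_j)$, it follows that
$$\|P_j'^{\mathsf T}A_{z_i}P_j\|\le Ce^{2\epsilon T_j}\big(|f_i|+\eta_j\big).$$
This gives (4.5) for $n\ge n_*$.

Finally, let $j_1$ be the largest index with $T_{j_1}+l_0\le k$. Put $\tilde v=v_{j_1}$ if the construction reaches that stage, and $\tilde v=0$ otherwise. On $\mathcal W$ we have $\|\tilde v-v\|=O(\eta_{j_1})\le e^{-\gamma k/2}$. $\square$

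### A.8 Proof of Lemma 5

Call an index $j$ *bad at $\theta$* if $(E_j,E_{j+1})$ is not good there. Take an $r_N$-net of $\Omega$ with $O(N^{K_2D})$ points. By stability, an index that is bad at $\theta$ gives a pair that is not very good at the nearest net point.

Fix a net point and $B$ pairwise non-adjacent indices. By Lemma 1 and repeated use of $P(xy)\le C_0P(x)P(y)$, all $B$ pairs fail to be very good with probability $O(N^{-2B})$. Take a constant $B>K_2D$ and sum over the net points and the at most $N^B$ choices of indices. With high probability, no $\theta\in\Omega$ has $2B$ bad indices.

Now cut the interval $I$ at its bad indices. This leaves $O(1)$ chains of good pairs and $O(k)$ further letters. By Lemma 2 and (4.6), the logarithmic norm of each chain equals the sum of its $S_j$, up to $O(k)$. Submultiplicativity gives the first inequality.

For the second, (4.1) and (4.6) give $S_j\ge-\epsilon k-O(N^{-2})$ for all but $O(1)$ indices. The remaining terms are $O(k)$. $\square$
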